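# The Price of Deterministic Emulation in Caches of Limited Associativity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Emulation Theorem of Sen, Chatterjee and Dumir runs an I/O algorithm with $I$ steps and $T$ block transfers on a direct-mapped cache in time $O(I+(L+B)T)$, where $B$ is the block size and $L$ is the miss penalty. We show that no deterministic online emulation can remove the copying term $BT$ in general, even if it encodes the data arbitrarily and has a much larger cache.

Suppose that the data consists of $N$ words of $\Theta(\log N)$ bits, that the emulated memory holds $k\ge\log N$ blocks, and that the cache is $c$ times larger. Suppose also that $L\ge \log N$, and that both $B/L$ and the ratio of data size to cache size are $N^{\Omega(1)}$. For every constant $c>1$, the best deterministic online slowdown relative to $I+LT$ lies between $\Omega(\log N/\log\log N)$ and $O(\log N)$. Constant slowdown is possible if and only if $c=N^{\Omega(1)}$.

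For fixed $1<c<2$ we determine the slowdown up to a constant factor for all $B$ and $L$. This gives a range in which the Emulation Theorem is optimal. The lower bounds hold for every associativity up to $k/\log N$.

## 1 Introduction

An algorithm designed for one model of memory is useful in another to the extent that the second model can emulate the first. In the I/O model of Aggarwal and Vitter [1], any block may occupy any part of the fast memory. In a cache, the address of a block confines it to a few frames, and two blocks in simultaneous use may evict each other repeatedly.

Sen, Chatterjee and Dumir [16] connected the two models. Their Emulation Theorem copies each transferred block into a buffer whose blocks do not conflict. An I/O algorithm with $I$ processing steps and $T$ transfers then runs on a direct-mapped cache in time $O(I+(L+B)T)$. The scheme is deterministic. It is also online, since it never looks ahead in the computation.

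A fully associative cache would need time $I+LT$. The additional term $BT$ is harmless if $B=O(L)$. It is also harmless for *block-efficient* algorithms, which use a constant fraction of every block that they transfer, and [16] obtains the bound $O(I+LT)$ under that hypothesis. The term dominates when an algorithm touches a few words in each of many large blocks, as in searching a B-tree with page-sized nodes.

There are several ways in which one might try to avoid the copying. The emulator could keep several replicas of each block and use one that causes no conflict. It could store coded combinations of blocks, postpone its updates, or ask for a larger cache. We bound what all such methods can achieve deterministically.

Let the data occupy $n=N/B$ blocks, let the emulated memory hold $k$ blocks, and let the direct-mapped cache have $m=ck$ frames. Assume $k\ge\log N$. The *slowdown* is the worst-case ratio of the emulator's time to $I+LT$. We obtain the following results for deterministic online emulators.

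- Suppose that $n/m$ and $B/L$ are $N^{\Omega(1)}$, that $L\ge\log N$, and that words have $\Theta(\log N)$ bits. Then the slowdown is $\Omega(\log N/\log\log N)$ for every constant $c$, and $\Omega(\sqrt{\log N/\log 2c})$ for every $c$.
- Slowdown $O(1+\log(n/m)/\log 2c)$ is attainable whenever $c$ is bounded away from 1. In the range above, polynomial enlargement is therefore necessary and sufficient for constant slowdown.
- For fixed $1<c<2$ and all $B$ and $L$, the best slowdown is $\Theta(1+\min\{L,\ B/L,\ \log(n/m)\})$. The three terms correspond to ignoring the cache, copying as in [16], and replicating.

The first bound is our main result. To prove it, we show that a fast emulator must be able to read a typical word along many nearly disjoint sets of memory cells. Coding allows different words to share these cells, so this fact alone does not force much storage. However, there is a time scale at which recently written words share almost none of the cells that matter. At that scale, each write must separately invalidate all the ways of reading the old value.

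Section 2 discusses earlier work, and Section 3 defines the model. Section 4 proves the main lower bound, and Section 5 sharpens it for $c<2$. Section 6 gives the upper bound, and Section 7 lists what remains open.

## 2 Related work

The closest earlier result is the Emulation Theorem itself [16]. That paper also treats set-associative caches, with $c=2$, but gives no lower bound on the cost of emulation. Frigo et al. [7] simulate a fully associative LRU cache by hashing, again moving whole blocks. Mehlhorn and Sanders [14] avoid copying for algorithms that scan several sequences, by randomizing the starting addresses. Bender et al. [4] prove a logarithmic associativity threshold for hashed LRU caches. In their setting the program cannot replicate or recode its data.

Replication has been studied in the deterministic simulation of shared memory. Upfal and Wigderson [17] place copies according to an expander. The lower bounds in [17], in Alt et al. [2] and in Karlin and Upfal [10] find many variables whose copies all lie in a few modules. We use both ideas. Those lower bounds assume that values are stored as copies. Yeo's lower bound for adversarially robust cuckoo hashing [20] likewise concerns uncoded items.

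Batch codes, introduced by Ishai et al. [9], are the static coded form of the problem: any $k$ items must be recoverable from one symbol in each of $m$ buckets. They can be built from locally decodable codes, whose best rate is a long-standing question. Coding already saves storage when $m$ is about $2k$, as the simplex code shows [19]. Li and Wootters [13] bound the redundancy of systematic linear batch codes with one symbol per bucket. Section 5 uses a storage argument, based on random sampling as in Katz and Trevisan [11]. The main theorem bounds the cost of updates instead, and so needs no bound on the rate of a code.

Our use of time scales descends from the chronogram method of Fredman and Saks [6]. It is related to the lower bounds for buffered dictionaries of Verbin and Zhang [18] and of Iacono and Pătraşcu [8]. The contention of a cell appears in Panigrahy et al. [15]. The maximal set in Lemma 4.2 and the planting step in Section 5 are borrowed from the work of Alweiss et al. on sunflowers [3].

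We know of no published lower bound for cache emulators that may encode their data.

## 3 The emulation model

The *ideal machine* holds an array of $N=nB$ words of $w$ bits, initially zero, divided into $n$ blocks. Its fast memory has $k$ *slots*. It accepts the following requests.

- A *fetch* names a slot and a block that is in no slot. The block enters the slot, and the previous occupant returns to its own place in the array.
- A *read* or *write* names an occupied slot and an offset, and returns or changes that word.

A sequence with $I$ reads and writes and $T$ fetches has *ideal cost* $I+LT$. The lower bounds remain true if blocks may also be written to other addresses, since this only adds requests. The upper bound of Section 6 is for the requests listed here.

An *emulator* is a deterministic procedure that serves each request before seeing the next. Its memory has $2^w$ *cells* of $w$ bits, initially zero, grouped into *lines* of $B$ cells. Thus words and blocks belong to the ideal machine, and cells and lines belong to the emulator. Between requests the emulator may keep $k$ words in registers. Its computation is free, and it may represent the array in any way.

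The cache has $m=ck$ frames, divided into $s$ sets of $a$ frames. A fixed function maps lines to sets. A line enters the cache only on a miss, and replacement follows an arbitrary deterministic policy. As in [16], the program does not see the state of the cache. The emulator pays 1 for each request, 1 for each *probe* (a read or write of a cell), and an additional $L$ for each miss.

The *slowdown* is the infimum of those $t$ for which every sequence costs at most $t(I+LT)$ plus an amount independent of the sequence. It is at least 1. Accessing the array in place gives slowdown $O(L)$. On a direct-mapped cache, the scheme of [16] gives $O(1+B/L)$, with the write-back counted as a second transfer.

Logarithms are binary. We write

$$\ell=\log(n/m),\qquad \Lambda=\min\{n/m,\ B/L\},$$

and make two assumptions throughout.

> **A1.** $3\le k\le m\le n/2$, $w\ge3\log N$, and $L$ is a positive integer.
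>
> **A2.** $a\ell\le k$.

Some condition like A2 is necessary, since a single set with $k$ frames is already a fully associative memory of the required size.

### 3.1 Tests

Fix an emulator and an integer $d$ with $1\le d\le L$. A *configuration* is the joint state of the emulator, its cache and the ideal machine between requests. Since the emulator is deterministic, an adversary can compute the cost of any request in advance.

A *batch* is a set of $k$ blocks. The *test* of a batch $S$ first fetches the missing blocks of $S$, so that $S$ fills the slots. It then repeatedly issues a read that costs more than $d$. It stops when there is no such read or when $kL$ reads have been issued. Its ideal cost is at most $2kL$.

The test is *expensive* if it costs the emulator at least $dkL$. A configuration is *calm* if no test started from it is expensive.

**Lemma 3.1.** *Let $L\le B$. Suppose that from every reachable configuration there is a sequence that costs the emulator at least $dN$, and that consists of expensive tests and of other requests whose total ideal cost is at most $2N$. Then the slowdown is at least $d/6$.*

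*Proof.* Cut the sequence as soon as its cost reaches $dN$. At most $N/(kL)+1$ tests have begun, so the ideal cost is at most $4N+2kL\le6N$. Repeat indefinitely. ∎

Let $\sigma$ be calm. The test of $S$ issues fewer than $kL$ reads, for otherwise it would be expensive. Let $\sigma_S$ be the configuration in which it ends, and let $R(S)$ be the set of lines then in the cache. A miss costs at least $d$, so we have two properties.

> **P1.** The memories of $\sigma$ and $\sigma_S$ differ in fewer than $dkL$ cells.
>
> **P2.** Every read issued in $\sigma_S$ makes at most $d$ probes, all to lines of $R(S)$.

For a word $y$ in a block of $S$, the *path* $\pi_S(y)$ is the set of cells probed when $y$ is read in $\sigma_S$.

Limited associativity enters the lower bounds only through the next lemma.

**Lemma 3.2.** *Let $0<\theta\le1$ and $h\le\theta s/2$. Let $U$ be a uniformly random collection of $\lfloor\theta s\rfloor$ cache sets. Any given set of at most $h$ lines maps into $U$ with probability at least $(\theta/2)^h$. For every $U$ and $S$, at most $\theta m$ lines of $R(S)$ map into $U$.*

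*Proof.* The probability is a product of at most $h$ factors $(\lfloor\theta s\rfloor-j)/(s-j)$ with $j\le h-1$. Each factor is at least $\theta/2$. The second claim holds because a set has $a$ frames. ∎

### 3.2 Patches

A *cell list* is a list of addresses with contents. We store it as one word for its length and two words for each entry. A *record* consists of $k$ block numbers in slot order, the contents of the registers, and a cell list. A *patch* consists of one *common* cell list followed by any number of records. There are at most $2^{wz}$ patches of $z$ words.

Fix a configuration $\sigma'$, a patch, one of its records, and a word $y$ in a block named by that record. The *replay* of $y$ is the following computation. Take the memory of $\sigma'$, overwrite it with the common list and then with the record's list, load the registers, and run the emulator on the read of $y$.

Given a calm $\sigma$, the *record of $S$* holds the slots and registers of $\sigma_S$ and the contents in $\sigma_S$ of the cells in P1. It has at most $5dkL$ words. If the memory used in a replay under this record agrees with that of $\sigma_S$ on the cells probed by either computation, then the replay and the actual read are identical.

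## 4 A lower bound for caches of any size

**Theorem 4.1.** *Under A1 and A2, and for $\Lambda\ge2$, every deterministic online emulator has slowdown*

$$\Omega\left(\min\left\{L,\ \ \frac{\log\Lambda}{\log w},\ \ \frac{\log\Lambda}{c\log 2c}+\sqrt{\frac{\log\Lambda}{\log 2c}}\right\}\right),$$

*with an absolute implied constant.*

Let $d$ be the displayed minimum multiplied by a small absolute constant and rounded down. We may assume $d\ge1$. Put

$$D=2^{14}d,\qquad h=D\min\{d,8c\},\qquad \Gamma=2^{16}w(Dd)^2,\qquad Q=\Lambda^{1/8}.$$

Since $d\le\log\Lambda\le w$, we have $\log\Gamma=O(\log w)$. If the constant in $d$ is small enough, then

$$d\le L,\qquad (32c)^h\le Q,\qquad \Gamma^{2d}\le Q. \tag{1}$$

In particular $Dd\le Q$, $Q\ge2^{32}$ and $N\ge B/L\ge Q^8$.

### 4.1 Many paths for each word

We shall give each word a list of paths, with repetitions allowed. The *load* of a cell is the total number of listed paths that contain it.

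**Lemma 4.2.** *Let $\sigma$ be calm. There is a family $\mathcal L$ of at most $8DQn/k$ batches, and for each word $y$ a list of at most $D$ paths $\pi_S(y)$ with $S\in\mathcal L$, such that*

1. *at least $ND/2$ paths are listed in all, and*
2. *a cell of load at most $Q$ lies on at most two paths of any one word.*

*Proof.* We start with empty lists and add one batch at a time. Call a cell *rare* if its current load is at most $Q$. For each word $y$ define two sets of lines:

- $\Phi(y)$ contains the lines that have a rare cell on at least one path of $y$.
- $\Psi(y)$ contains the lines that have a rare cell on two paths of $y$.

We append $\pi_S(y)$ to the list of $y$ only if

$$R(S)\cap\Psi(y)=\emptyset\qquad\text{and}\qquad |R(S)\cap\Phi(y)|\le8c. \tag{2}$$

Loads never decrease, so the first condition preserves property 2. A line that joins $\Psi(y)$ is touched by the new path and belongs to $R(S)\cap\Phi(y)$. Each new path therefore adds at most $\min\{d,8c\}$ lines to $\Psi(y)$, and $|\Psi(y)|\le h$ at all times.

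Call a word *open* if it has fewer than $D$ paths. We show that, while fewer than $ND/2$ paths are listed, some batch $S$ satisfies (2) for at least $kB/(8Q)$ open words in its blocks. We append a path to each of these words. At most $ND$ paths are ever listed, so this proves the lemma.

*Choosing words within a block.* More than $N/2$ words are open. Hence at least $n/4$ blocks have at least $B/4$ open words each, and we consider only these blocks. Put $\theta=1/(16c)$.

For block $i$, choose a set $T_i$ of lines that is maximal under inclusion subject to the following condition: the set $Y_i$ of open words $y$ in block $i$ with $T_i\subseteq\Psi(y)$ has size at least $\theta^{|T_i|}B/4$. The empty set satisfies this condition. Since $Y_i$ is nonempty, $|T_i|\le h$, and (1) gives $|Y_i|\ge B/(4Q)$.

For a line $p$, let $\phi_i(p)$ be the fraction of words $y\in Y_i$ with $p\in\Phi(y)$. Define $\psi_i(p)$ in the same way from $\Psi$. Then $\psi_i\le\phi_i$, and by maximality,

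$$\psi_i(p)<\theta\qquad\text{for }p\notin T_i. \tag{3}$$

Each $\Phi(y)$ has at most $Dd$ lines. Each line has $B$ cells, so it belongs to $\Phi(y)$ for at most $BQ$ words $y$. Therefore

$$\sum_p\phi_i(p)\le Dd\le Q,\qquad \sum_i\phi_i(p)\le4Q^2. \tag{4}$$

*Choosing the batch.* By (1) and A2,

$$h\le\frac{\log\Lambda}{40}\le \frac{k}{32a}=\frac{\theta s}{2}.$$

Lemma 3.2 and (1) now give a collection $U$ of $\lfloor\theta s\rfloor$ cache sets, and a set $J$ of at least $n/(4Q)\ge k$ blocks, such that $T_i$ maps into $U$ for every $i\in J$.

For a batch $S\subseteq J$, put $\chi(p)=\sum\phi_i(p)\phi_{i'}(p)$, where the sum is over ordered pairs of distinct members of $S$. If $S$ is uniformly random, then (4) gives

$$\mathbb E\sum_p\chi(p)\le\left(\frac{k}{|J|}\right)^2|J|\cdot Q\cdot4Q^2\le\frac{16k^2Q^4}{n}.$$

Fix a batch $S$ that meets this bound. By the Cauchy–Schwarz inequality and $m/n\le Q^{-8}$,

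$$\sum_{p\in R(S)}\sqrt{\chi(p)}\le4kQ^2\sqrt{m/n}\le k/8. \tag{5}$$

*Verifying (2).* If nonnegative numbers $x_i$ have sum $x$ and maximum $x^*$, then

$$(x-x^*)^2\le x(x-x^*)\le\sum_{i\ne i'}x_ix_{i'}.$$

Thus $\sum_{i\in S}\psi_i(p)\le\max_{i\in S}\psi_i(p)+\sqrt{\chi(p)}$, and the same holds for $\phi$.

At most $\theta m$ lines of $R(S)$ map into $U$. Every other line lies outside all the sets $T_i$ with $i\in S$, so (3) applies to it. Using (5), we obtain

$$\sum_{p\in R(S)}\sum_{i\in S}\psi_i(p)\le2\theta m+\frac k8=\frac k4,\qquad \sum_{p\in R(S)}\sum_{i\in S}\phi_i(p)\le m+\frac k8\le2ck.$$

Choose $i\in S$ uniformly and then $y\in Y_i$ uniformly. The two bounds say that $\mathbb E|R(S)\cap\Psi(y)|\le1/4$ and $\mathbb E|R(S)\cap\Phi(y)|\le2c$. By Markov's inequality, (2) holds with probability at least $1/2$. No word is chosen with probability more than $4Q/(kB)$, so at least $kB/(8Q)$ words satisfy (2). ∎

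### 4.2 Random writes

Start from any reachable configuration. The adversary makes $P=\lfloor B/L\rfloor$ *passes*. In a pass it visits each block in turn, fetches it if necessary, and issues $L$ writes to it. All offsets and values are independent and uniform. It ends the pass by running expensive tests until the configuration is calm.

Apart from the tests, the passes have ideal cost at most $2nLP\le2N$. By Lemma 3.1, it suffices to show that the emulator's cost reaches $dN$ for some outcome. Suppose, to the contrary, that it stays below $dN$ for every outcome. In particular, every pass terminates.

A *scale* is a number $\lambda=\Gamma^j$ with $0\le j<2d$. By (1), $\lambda\Gamma\le Q$. A *window* of scale $\lambda$ consists of

$$g=\left\lfloor \frac{B}{32Dd\lambda L}\right\rfloor$$

consecutive passes. We have $1\le g\le P/2$. The window contains $u=gnL$ writes, where

$$N^{7/8}\le\frac{N}{64Dd\lambda}\le u\le\frac{N}{32Dd\lambda}. \tag{6}$$

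Consider a window, its initial configuration $\sigma'$, and a patch of at most $u/(256w)$ words. A *scheme* for them consists of a set $Y$ of at least $N/8$ words and, for each $y\in Y$, a value $v(y)$ and a list of $D/16$ replays of $y$. We require the following.

> **S1.** Each replay of $y$ returns $v(y)$ after at most $d$ probes.
>
> **S2.** A cell outside the common list is probed by at most $\lambda$ of the listed replays, and by at most two replays of any one word.

Whenever a scheme exists, we fix one by a rule that depends only on $\sigma'$, $\lambda$ and the patch. We call it the *canonical* scheme. For a given patch, it is independent of the writes in the window.

Two words of $Y$ are *neighbors* if their replays probe a common cell outside the common list. A write in the window is *isolated* if

- it goes to a word $y\in Y$ and has a value other than $v(y)$, and
- no later write in the window goes to $y$ or to a neighbor of $y$.

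**Lemma 4.3.** *There is an outcome in which every canonical scheme of every window has more than $u/128$ isolated writes.*

*Proof.* Fix a window, all writes that precede it, and a patch that has a scheme. By S1 and S2, a word and its neighbors number at most $Dd\lambda$.

Reveal the writes of the window from last to first. Let $X$ be the set of all words written in the window, together with their neighbors. By (6), $|X|\le uDd\lambda\le N/32$.

Let $q_t$ be the probability that the $t$-th revealed write is isolated, given those revealed before it. If this write is in block $i$, then $q_t$ is at least half the fraction of the words of block $i$ that lie in $Y\setminus X$. Each block receives $u/n$ writes, so in every outcome

$$\sum_tq_t\ge\frac{u}{2N}\,(|Y|-|X|)\ge\frac{u}{32}.$$

Let $b_t$ be the indicator that the $t$-th revealed write is isolated. The conditional mean of $e^{-b_t}$ is at most $e^{-q_t/2}$. Hence $\exp\sum_t(q_t/2-b_t)$ has mean at most 1, and

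$$\Pr\Big[\sum_tb_t\le u/128\Big]\le e^{-u/128}.$$

There are at most $2\cdot2^{u/256}$ patches for each window, and at most $2dP\le2N$ windows. By (6), the total probability of failure is at most $4N\exp(-N^{7/8}/256)<1$. ∎

### 4.3 Counting the changed cells

*Proof of Theorem 4.1.* Fix an outcome as in Lemma 4.3. We find a window in which the emulator changes more cells than its cost allows.

*The end of the window.* For $0\le t\le P$, let $F(t)$ be $4dnLt$ minus the cost of the first $t$ passes. Choose $t$ to maximize $F$. The total cost is less than $dN\le2dnLP$, so $F(t)\ge F(P)>2dnLP$. It follows that $t>P/2$. Since $F(t)\ge F(t-g)$, every window that ends with pass $t$ costs at most $4du$.

Let $\sigma$ be the calm configuration after pass $t$, and apply Lemma 4.2 to it.

*The scale.* A path has at most $d$ cells. The loads of its cells therefore meet at most half of the $2d$ disjoint intervals $(\lambda,\lambda\Gamma]$. Choose a scale $\lambda$ for which at least $ND/4$ listed paths have no cell with load in that interval.

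Take the window of scale $\lambda$ that ends with pass $t$, and let $\sigma'$ be its initial configuration. Let $C$ be the set of cells in which $\sigma'$ and $\sigma$ differ. Then

$$|C|\le4du. \tag{7}$$

*The patch.* Let $G$ be the set of cells of load greater than $\lambda\Gamma$. The total load is at most $NDd$, so $|G|\le NDd/(\lambda\Gamma)$.

Form a patch whose common list is $G$, with its contents in $\sigma$, and whose records are those of the batches in $\mathcal L$. The records occupy at most

$$\frac{8DQn}{k}\cdot5dkL\le\frac{40DdN}{Q^7}\le\frac{NDd}{\lambda\Gamma}$$

words. By (6), the length of the whole patch is at most

$$\frac{4NDd}{\lambda\Gamma}\le\frac{256(Dd)^2u}{\Gamma}=\frac{u}{256w}.$$

The memory used in a replay under the record of $S$ differs from that of $\sigma_S$ only in cells of $C\setminus G$.

*A scheme exists.* Call a listed path *clean* if each of its cells outside $G$ has load at most $\lambda$ and is not in $C$. The cells of $C$ with load at most $\lambda$ lie on at most $4du\lambda\le ND/16$ listed paths. So at least $3ND/16$ paths are clean.

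Words with fewer than $D/16$ clean paths account for at most $ND/16$ of these. Every other word accounts for at most $D$. Hence at least $N/8$ words have at least $D/16$ clean paths.

The replay that corresponds to a clean path is identical to the actual read, and so returns the current value of the word. This gives S1. Property 2 of Lemma 4.2, together with $\lambda\le Q$, gives S2.

*The contradiction.* The patch therefore has a canonical scheme, which need not be the scheme just described. By Lemma 4.3, the canonical scheme has more than $u/128$ isolated writes.

Let $y$ be the word of an isolated write. Its value in $\sigma$, and hence in every $\sigma_S$, differs from $v(y)$. Each of its $D/16$ replays thus disagrees with the actual read, and must probe a cell of $C\setminus G$. By S2, these replays together probe at least $D/32$ distinct cells of $C\setminus G$.

Different isolated writes go to distinct words that are not neighbors, so they yield disjoint sets of cells. Therefore

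$$|C|>\frac{u}{128}\cdot\frac{D}{32}=4du,$$

contrary to (7). ∎

**Remark 4.4.** The lists of Lemma 4.2 depend on the recent writes and are far too long to include in a patch. They serve only to show that some scheme exists. This is why the union bound in Lemma 4.3 is over patches and not over schemes.

## 5 Caches less than twice as large

When $c$ is bounded away from 2, we can remove the factor $\log w$ and replace $\log(B/L)$ by $B/L$.

**Theorem 5.1.** *Fix $0<\eta\le1$. Under A1 and A2, and for $c\le2-\eta$, every deterministic online emulator has slowdown $\Omega(\min\{L,\ B/L,\ \ell\})$. The implied constant depends only on $\eta$.*

We need a lemma on the effect of revealing a small part of a random set.

**Lemma 5.2.** *Let $0<\alpha\le1/2$ and $0<\rho<\alpha/128$. Give each line an independent uniform label in $[0,1]$, and let $Z$ be the set of lines with label at most $\alpha$. For every function $f(Z)$ with values in $[0,1]$, there is a set $H$ of at most $64/\alpha$ lines with the following property. If $V$ is a fixed set of lines disjoint from $H$, and $Z_0$ is the set of lines in $V$ with label at most $\rho$, then*

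$$\Pr\big[\ \mathbb E[f\mid Z_0]>\mathbb Ef+3/8\ \big]\le2^{16}(\rho/\alpha)^2.$$

The proof is in Appendix A.

*Proof of Theorem 5.1.* Put $\beta=\eta/3$, $\gamma=\beta/2$, $\delta=\gamma/128$ and $b=\lceil1/\delta\rceil$. Let $d=\lfloor\epsilon\min\{L,B/L,\ell\}\rfloor$, where $\epsilon>0$ is sufficiently small in terms of $\eta$. We may assume $d\ge1$, and then $L\le B$.

*Incompressible data.* Fix a reachable configuration $\sigma'$. Call a patch *correct* for an array $x$ if all its replays return the values in $x$. A patch of $z$ words whose records name at least $2z/B$ distinct blocks is correct for a random $x$ with probability at most $2^{-2wz}$. Since $\sum_{z\ge1}2^{-wz}<1$, there is an $x$ for which no such patch is correct.

The adversary writes this $x$ into the array, at ideal cost at most $N+nL\le2N$. It then runs expensive tests for as long as possible. By Lemma 3.1, it suffices to rule out reaching a calm configuration $\sigma$ at cost less than $dN$.

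Suppose that this happens. Let $\mu(p)\in[0,1]$ be the fraction of the cells of line $p$ in which $\sigma'$ and $\sigma$ differ, and extend $\mu$ additively to sets of lines. Its total mass is less than $dn$.

For a family $\mathcal A$ of batches, write $R(\mathcal A)=\bigcup_{S\in\mathcal A}R(S)$. Take the changed cells in $R(\mathcal A)$, with their contents in $\sigma$, as a common list, and add the records of $\mathcal A$. By P2 this patch is correct. It has at most $1+2B\mu(R(\mathcal A))+5dkL|\mathcal A|$ words. By the choice of $x$ and of $\epsilon$,

$$\Big|\bigcup\mathcal A\Big|\le4\mu(R(\mathcal A))+\gamma k|\mathcal A|/16. \tag{8}$$

*Blocks recovered from a set of lines.* For each set $Z$ of lines, fix a family $\mathcal A$ that maximizes

$$\Big|\bigcup\mathcal A\Big|-8|R(\mathcal A)\setminus Z|-\gamma k|\mathcal A|/8,$$

and put $K(Z)=\bigcup\mathcal A$. The maximum is nonnegative, so (8) gives $|K(Z)|\le4\mu(Z)+|K(Z)|/2$. Thus $|K(Z)|\le8\mu(Z)$. Adding another family $\mathcal B$ to $\mathcal A$ cannot increase the objective, so

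$$\Big|\bigcup\mathcal B\setminus K(Z)\Big|\le8|R(\mathcal B)\setminus Z|+\gamma k|\mathcal B|/8. \tag{9}$$

We shall find $Z$ and $\mathcal B$ that violate (9).

*Sampling.* Put $\alpha=1/(128d)$ and $\rho=(2^{-17}\alpha^2)^{1/\beta}$, and choose $Z$ as in Lemma 5.2. Let $f_i(Z)$ be the indicator that $i\in K(Z)$. Since $\mathbb E|K(Z)|\le n/16$, at least $n/2$ blocks have $\mathbb Ef_i\le1/8$. For each such block, Lemma 5.2 gives a set $H_i$ of at most $2^{13}d$ lines.

By A2, $s\ge\ell\ge d/\epsilon$. Lemma 3.2 therefore gives a collection $U$ of $\lfloor\delta s\rfloor$ cache sets, and a set $J$ of these blocks, such that $H_i$ maps into $U$ for all $i\in J$ and

$$|J|\ge\frac n2\,(\delta/2)^{2^{13}d}\ge k\,2^{\ell/2-1}\ge bk/\rho^2.$$

The last two inequalities hold for small $\epsilon$, since $1/\rho$ is polynomial in $d$.

Let $V$ be the set of lines that do not map into $U$, and define $Z_0$ as in Lemma 5.2. Let $X_0$ be the set of $i\in J$ with $\mathbb E[f_i\mid Z_0]>1/2$. The lemma gives $\mathbb E|X_0|\le\rho^{2-\beta}|J|/2$. So $|X_0|\le\rho^{2-\beta}|J|$ with probability at least $1/2$.

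*Planting one batch.* For $W\subseteq V$, let $\nu(W)$ be the fraction of batches $S\subseteq J$ with $R(S)\cap V\subseteq W$. Choose a batch $S_0\subseteq J$ uniformly and independently of the labels, and put $W=Z_0\cup(R(S_0)\cap V)$.

For fixed sets $R\subseteq W_0\subseteq V$, we have $\Pr[Z_0\cup R=W_0]=\rho^{-|R|}\Pr[Z_0=W_0]$. Hence

$$\Pr[W=W_0]\le\nu(W_0)\,\rho^{-m}\Pr[Z_0=W_0].$$

Summing over $W_0$ shows that $\nu(W)<\rho^m/4$ with probability at most $1/4$. We can therefore fix $Z_0$ and $S_0$ with $|X_0|\le\rho^{2-\beta}|J|$ and $\nu(W)\ge\rho^m/4$.

*Constructing $\mathcal B$.* Let $X\subseteq J$ have size at most $2\rho^{2-\beta}|J|$. The fraction of batches in $J$ with more than $(1-\gamma)k$ members in $X$ is at most

$$2^k(2\rho^{2-\beta})^{(1-\gamma)k}\le(4\rho^{2-2\beta})^k<\rho^m/4.$$

Here we used $m\le(2-3\beta)k$ and $\rho^\beta<1/16$. So some batch $S\subseteq J$ with $R(S)\cap V\subseteq W$ has at least $\gamma k$ members outside $X$.

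Apply this $b$ times, taking $X$ to be $X_0$ together with the batches already chosen. The size condition holds because $bk\le\rho^2|J|$. We obtain a family $\mathcal B$ of $b$ batches whose union has at least $b\gamma k$ blocks outside $X_0$.

Conditioned on $Z_0$, the left side of (9) has mean at least $b\gamma k/2$. On the other hand, every line of $R(\mathcal B)\setminus Z$ lies in $R(S_0)$ or maps into $U$. Thus

$$|R(\mathcal B)\setminus Z|\le m+b\delta m\le4b\delta k=b\gamma k/32.$$

The right side of (9) is then always at most $3b\gamma k/8$, a contradiction. ∎

## 6 Emulation by replication

In this section the cache is direct-mapped, and line $p$ maps to frame $p\bmod m$.

**Theorem 6.1.** *Fix $0<\eta\le1$. If $c\ge1+\eta$ and $k$ is sufficiently large in terms of $\eta$, there is a deterministic online emulator with slowdown*

$$O\left(1+\min\left\{L,\ \frac BL,\ \frac{\ell}{\log 2c}\right\}\right).$$

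*The implied constant depends only on $\eta$.*

Let $m_0=m-\lceil\eta m/8\rceil$ and $k'=k+\lceil\eta k/4\rceil$. Then $\log(m_0/k')=\Omega(\log2c)$. We call the first $m_0$ frames *data frames*. The following is the standard probabilistic construction of an expander.

**Lemma 6.2.** *For some $r=O(1+\ell/\log2c)$, each block $i$ can be given a nonempty set $A(i)$ of at most $r$ data frames, so that every set $F$ of at most $k'$ data frames contains $A(i)$ for at most $|F|/2$ blocks $i$.*

*Proof.* Choose $r\ge3$ frames for each block, independently and uniformly. For $1\le j\le k'$, put $t=\lfloor j/2\rfloor+1$ and $z=m_0/j$. The probability that some $F$ of size $j$ fails is at most

$$\binom{m_0}{j}\binom nt z^{-rt}\le\left(2e^3\,\frac{n}{m_0}\,z^{3-r}\right)^t.$$

Since $z\ge m_0/k'$, this is at most $4^{-t}$ for an $r$ of the stated size. Each $t$ arises from at most two values of $j$, so the probabilities sum to at most $2/3$. ∎

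*Proof of Theorem 6.1.* The bounds $O(L)$ and $O(1+B/L)$ were noted in Section 3. We may therefore assume that $B/L$ exceeds a large constant, and we construct an emulator with slowdown $O(r)$.

*Layout.* For each $f\in A(i)$, line $im+f$ holds a copy of block $i$, where $1\le i\le n$. Lines $m_0,\dots,m-1$ hold a directory of $O(m+kL)$ words, which conflicts with nothing else. The directory stores a counter and an assigned block for each data frame, and a list of the frames in use. For each slot it stores the block, a link to and from its frame, and a log of at most $L$ writes.

*Reads and writes.* The blocks in slots are assigned distinct frames, with block $i$ assigned a frame in $A(i)$. Reads and writes use the corresponding copy. A write is also added to the log. We *flush* the log by applying it to all copies, one copy at a time, and emptying it. We flush when the log is full, when the block leaves its slot, and when the block loses its frame. Every copy is therefore current when it comes into use. A flush costs $O(rL)$, including the later reloading of the lines that it evicts.

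*Assigning frames.* Divide the requests into phases of $\lceil\eta k/4\rceil$ fetches. At the start of a phase, clear the counters and assignments of the frames in use, and insert the blocks that are in slots. On a fetch of $i$, insert $i$ unless a frame of $A(i)$ is already assigned to it. A block that leaves its slot remains among the assigned blocks until the phase ends. At most $k'$ distinct blocks are inserted in a phase.

To insert $i$, assign it the frame of $A(i)$ with the smallest counter, increment that counter, and reinsert the displaced block if there is one. Rules of this kind appear in [5, 12].

Let $F_t$ be the set of frames with counter at least $t$. The frames of $F_1$ hold distinct blocks, so $|F_1|\le k'$. If block $i$ is assigned a frame of $F_{t+1}$, then $A(i)\subseteq F_t$. Lemma 6.2 gives $|F_{t+1}|\le|F_t|/2$ for $t\ge1$. The number of assignments in the phase is $\sum_{t\ge1}|F_t|$, so it never exceeds $2k'$.

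There are thus $O(T)$ assignments and $O(T+I/L)$ flushes, each of cost $O(rL)$. The total cost is $O(r(I+LT))$, plus the cost of loading the directory once. ∎

**Remark 6.3.** This emulator needs only a constant number of registers. The sets $A(i)$ are not explicit, but they can be kept in a precomputed table in memory. One lookup costs $O(rL)$, which does not change the bound.

Theorems 4.1, 5.1 and 6.1 together give the following.

**Corollary 6.4.** *Consider deterministic online emulation on a direct-mapped cache under A1 and A2. Fix $\eta>0$, and let $k$ be sufficiently large.*

1. *If $1+\eta\le c\le2-\eta$, the best slowdown is $\Theta(1+\min\{L,\ B/L,\ \ell\})$.*
2. *If $1\le c\le2-\eta$ and $B/L\le\min\{L,\ell\}$, the best slowdown is $\Theta(1+B/L)$. In this range the Emulation Theorem of [16] is optimal.*
3. *Suppose that $\Lambda\ge N^\eta$, $L\ge\log N$ and $w=O(\log N)$. For every constant $c>1$, the best slowdown is $\Omega(\log N/\log\log N)$ and $O(\log N)$. As $N$ grows, it remains bounded if and only if $c=N^{\Omega(1)}$.*

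## 7 Conclusions

The hypothesis of block-efficiency in [16] cannot be dropped from a deterministic online emulation. When blocks are long compared with the miss penalty, limited associativity imposes a cost that coding and buffering cannot remove. In the range of Corollary 6.4(3), this cost is nearly logarithmic for every constant enlargement of the cache, and only a polynomial enlargement eliminates it.

These bounds matter when $B$ is much larger than $L$. For $B=O(L)$, which is usual for processor caches, the original emulation already has constant slowdown. Our adversary also depends on predicting the emulator. The lower bounds therefore say nothing about randomized emulators facing a request sequence fixed in advance, or about redesigning a particular algorithm.

Two gaps remain in the range of Corollary 6.4(3). For constant $c\ge2$, the bounds differ by a factor of $\log\log N$. For large $c$, the slowdown lies between the orders $\sqrt{\log N/\log c}$ and $\log N/\log c$. We do not know whether coding can improve on replication in either case.

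## Appendix A. Bounding the effect of a small sample

*Proof of Lemma 5.2.* For each line $p$, put $\zeta_p=(\mathbf 1[p\in Z]-\alpha)/(1-\alpha)$. These variables are independent, with mean zero and variance at least $\alpha$. Expand $f=\sum_Ta_T\prod_{p\in T}\zeta_p$, where $T$ ranges over sets of lines. By orthogonality,

$$\sum_Ta_T^2\,\alpha^{|T|}\le\mathbb Ef^2\le1.$$

Let $H$ be the set of lines $p$ with $|a_{\{p\}}|>1/8$. Then $|H|\le64/\alpha$.

The variables $\zeta_p$ remain independent given $Z_0$. The conditional mean of $\zeta_p$ is zero for $p\notin V$. For $p\in V$ it is $\xi_p=(\mathbf 1[p\in Z_0]-\rho)/(1-\rho)$. Hence

$$\mathbb E[f\mid Z_0]-\mathbb Ef=\sum_{\emptyset\ne T\subseteq V}a_T\prod_{p\in T}\xi_p.$$

The $\xi_p$ are independent, with mean zero, $|\xi_p|\le1$ and $\mathbb E\xi_p^2\le2\rho$.

The terms with $|T|\ge2$ have total variance at most $(2\rho/\alpha)^2$. By Chebyshev's inequality, their sum exceeds $1/8$ with probability at most $256(\rho/\alpha)^2$.

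Let $X=\sum_{p\in V}a_{\{p\}}\xi_p$ be the sum of the remaining terms. For $|x|\le1$ and $\kappa>0$, the power series gives $e^{\kappa x}\le1+\kappa x+x^2e^\kappa$. Since $V$ avoids $H$, we may take $x=8a_{\{p\}}\xi_p$. With $e^\kappa=\alpha/(128\rho)$, we get

$$\mathbb E\,e^{8\kappa X}\le\exp\Big(128\rho\, e^\kappa\sum_pa_{\{p\}}^2\Big)\le e.$$

Thus $\Pr[X>1/4]\le e^{1-2\kappa}=2^{14}e\,(\rho/\alpha)^2$. The two probabilities sum to less than $2^{16}(\rho/\alpha)^2$. ∎
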